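\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Cor}[Theo]{Corollary}
\newtheorem{Lem}[Theo]{Lemma}
\newtheorem{Prop}[Theo]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Theo]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Boundary Controllability for the Boussinesq Equation with Zygmund--Besov Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We consider the Boussinesq equation controlled by one bending moment,
\[
\left\{\begin{array}{ll}
\rho(x)y_{tt}=-(\si(x)y_{xx})_{xx}+(q(x)y_x)_x-(y^2)_{xx},& t>0,\ x\in(0,l),\\
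y(t,0)=(\si y_{xx})(t,0)=y(t,l)=0,\quad(\si y_{xx})(t,l)=u(t),& t>0,
\end{array}\right.
\]
where $q\in L^1$ and $\rho,\si$ lie between positive constants. We assume that $\rho/\si$ belongs to the integral Zygmund class $B^1_{1,\infty}$ and that $\si$ has half a derivative, $\si\in B^{1/2}_{2,\infty}$. This covers coefficients of bounded variation, and also $\rho=\si\in C^{0,1/2}$. We show that the linearized problem is exactly controllable in every time $T>0$, with $(y,\rho y_t)\in H^1_0\times H^{-1}$ and $u\in L^2(0,T)$, if and only if no eigenfunction has zero slope at $x=l$. This condition always holds when $q\geq0$. Under the same assumptions and this condition, the nonlinear problem is locally exactly controllable in $H^1_0\times H^{-1}$, and on bounded sets the data need only be small in $L^2\times H^{-2}$. Both regularity assumptions are optimal in terms of moduli of smoothness: the linear result fails if either modulus is enlarged by a factor tending to infinity, however slowly.

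\section{Introduction}

The ``good'' Boussinesq equation
\begin{equation}\label{gb}
y_{tt}+y_{xxxx}-y_{xx}+(y^2)_{xx}=0,\qquad(t,x)\in(0,T)\times(0,l),
\end{equation}
is the linearly well-posed variant of the model introduced in \cite{B} for long water waves. It also describes nonlinear beams. For its Cauchy problem we refer to Bona and Sachs \cite{BS}.

The boundary control of the linear part of \eqref{gb} goes back to Lions \cite{Li}, who used two controls and a sufficiently large time. Zhang \cite{Zh} treated distributed controls on the circle. Cr\'epeau \cite{C} showed that one boundary control suffices in any time, and obtained local controllability of \eqref{gb}. Ben Amara and Bouzidi \cite{BB} extended her results to a variable density $\rho$, rigidity $\si$ and axial force $q$. They assume that $\rho,\si\in H^3(0,l)$ are positive and that $0\leq q\in H^1(0,l)$. They prove exact controllability of the linearized problem in $H^1_0\times H^{-1}$ with $L^2$ controls, and local controllability of the nonlinear problem for small data in $H^3\times H^1$ with $H^1$ controls. Their proof uses asymptotic expansions of the eigenfunctions, and these require smooth coefficients.

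For beams with less regular coefficients, the closest results that we know impose one-sided conditions. Augner \cite{Au}, extending \cite{CDKP}, proved boundary stabilization for piecewise Lipschitz coefficients whose jumps have prescribed signs. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently proved observability of clamped plates, in any dimension, for a bounded rigidity with $x\cdot\nabla\si\leq\beta\si$ in the sense of distributions, $\beta<4$. For boundary observation they also take $\si$ Lipschitz near the observed boundary. In dimension one their hypotheses imply bounded variation. More is known for the string. There observability holds for coefficients of bounded variation \cite{FCZ} and, by a theorem of Fanelli and Zuazua \cite{FZ}, in the integral Zygmund class. Castro and Zuazua \cite{CZ} showed that it can fail for H\"older coefficients of every exponent less than one.

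The subject of this paper is the control problem
\begin{equation}\label{NL}
\left\{\begin{array}{ll}
\rho y_{tt}=-(\si y_{xx})_{xx}+(qy_x)_x-(y^2)_{xx},&(t,x)\in(0,T)\times(0,l),\\
y(t,0)=(\si y_{xx})(t,0)=y(t,l)=0,&t\in(0,T),\\
(\si y_{xx})(t,l)=u(t),&t\in(0,T),\\
y(0,\cdot)=y^0,\quad\rho y_t(0,\cdot)=p^0.
\end{array}\right.
\end{equation}
The coefficients are always real and measurable, and for some $M\geq1$,
\begin{equation}\label{H0}
M^{-1}\leq\rho(x),\si(x)\leq M,\qquad q\in L^1(0,l).
\end{equation}
Set $r=\rho/\si$. Our regularity assumptions are that, for some $K$ and all $0<h<l/2$,
\begin{align}
\int_h^{l-h}|r(x+h)-2r(x)+r(x-h)|\,dx&\leq Kh,\label{H1}\\
\int_0^{l-h}|\si(x+h)-\si(x)|^2\,dx&\leq Kh.\label{H2}
\end{align}
In other words, $r\in B^1_{1,\infty}$ and $\si\in B^{1/2}_{2,\infty}$. Both conditions hold if $\rho$ and $\si$ have bounded variation, whatever the number and the signs of their jumps. They also hold if $r$ has bounded variation and $\si$ is merely in $C^{0,1/2}$ or $H^{1/2}$. For instance, a beam of rectangular section with width $b(x)$ and thickness $d(x)$ has $\rho$ proportional to $bd$ and $\si$ proportional to $bd^3$. Its thickness may then have bounded variation, and its width may be a nowhere differentiable $C^{0,1/2}$ function.

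We prove that, under \eqref{H0}--\eqref{H2}, the linearized problem
\begin{equation}\label{L}
\left\{\begin{array}{ll}
\rho y_{tt}=-(\si y_{xx})_{xx}+(qy_x)_x,&(t,x)\in(0,T)\times(0,l),\\
y(t,0)=(\si y_{xx})(t,0)=y(t,l)=0,&t\in(0,T),\\
(\si y_{xx})(t,l)=u(t),&t\in(0,T),\\
y(0,\cdot)=y^0,\quad\rho y_t(0,\cdot)=p^0
\end{array}\right.
\end{equation}
is exactly controllable in every time $T>0$ in the space
\[
X=H^1_0(0,l)\times H^{-1}(0,l),
\]
with $u\in L^2(0,T)$, if and only if no eigenfunction has zero derivative at $x=l$ (Theorem \ref{main}). This spectral condition holds whenever $q\geq0$. When $\rho\in H^1$, multiplication by $\rho$ is an isomorphism of $H^{-1}$, so the linear theorem of \cite{BB} is a special case. We also prove that the result becomes false if the right-hand side of either \eqref{H1} or \eqref{H2} is replaced by any nondecreasing function $\Lambda(h)$ with $\Lambda(h)/h\to\infty$ as $h\to0$ (Theorem \ref{sharp}). In particular, the critical H\"older exponent is $1$ for general coefficients and exactly $1/2$ when $\rho=\si$.

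The proof replaces asymptotic expansions by an a priori estimate which is uniform in the frequency. The two exponents arise as follows. At first order, only the variations of $r$ reflect an oscillating solution. The variations of $\si$ at fixed $r$ couple it to the exponentially growing and decaying solutions, and they act back on it only at second order. Several classical ideas enter the argument. We control the exponential solutions by the positivity property of Leighton and Nehari \cite{LN}, which is used in \cite{BB} to prove simplicity of the spectrum. We regularize the coefficients at the scale of a wavelength, as in \cite{CDS}, and we correct the energy in the way that Tarama \cite{Ta} did for Zygmund coefficients, see also \cite{FZ}. The treatment of square integrable couplings is in the spirit of Hartman and Wintner \cite{HW}.

Under \eqref{H0}--\eqref{H2} and the spectral condition, we then prove local exact controllability of \eqref{NL} in $X$ itself. The data may be large in $X$ if they are correspondingly small in $L^2\times H^{-2}$ (Theorem \ref{nonlin}). This is two derivatives below the data of \cite{BB}. Our controls are in $L^2(0,T)$, and we do not discuss their further regularity for smoother data.

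Section 2 defines the solutions, and Section 3 contains the spectral estimates. Sections 4 and 5 treat the linear and the nonlinear control problems. The counterexamples are constructed in Section 6.

\section{Operator Framework and Well-posedness}

Only \eqref{H0} is assumed in this section. We write $\|\cdot\|_p$ for the $L^p$ norm, $L^2_\rho=L^2((0,l),\rho\,dx)$ and $V=H^2(0,l)\cap H^1_0(0,l)$. Consider the form
\[
\mathfrak a(y,v)=\int_0^l(\si y''v''+qy'v')\,dx,\qquad y,v\in V.
\]
With the notation $\T y=(\si y'')'-qy'$, define $\A y=\rho^{-1}(\T y)'$ on
\[
\mathcal D(\A)=\{y\in V:\ \si y''\in W^{1,1},\ \T y\in H^1,\ (\si y'')(0)=(\si y'')(l)=0\}.
\]

\begin{Lem}
The operator $\A$ is self-adjoint in $L^2_\rho$ and bounded below. Its form domain is $V$ and its resolvent is compact.
\end{Lem}

\begin{proof}
Let $y\in V$. Then $\|y'\|_2^2\leq\|y\|_2\|y''\|_2$, and $\|y'\|_\infty^2\leq2\|y'\|_2\|y''\|_2$ because $y'$ has a zero. Young's inequality gives
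\begin{equation}\label{coer}
\frac1{2M}\|y''\|_2^2-C\|y\|_2^2\leq\mathfrak a(y,y)\leq C\|y''\|_2^2,
\end{equation}
where $C$ depends only on $l$, $M$ and $\|q\|_1$. So $\mathfrak a$ is closed and bounded below. Integration by parts shows that the associated self-adjoint operator is $\A$. The resolvent is compact because $V$ embeds compactly in $L^2_\rho$.
\end{proof}

Let $\la_1\leq\la_2\leq\cdots$ be the eigenvalues of $\A$, and let $(\Phi_n)_{n\geq1}$ be a corresponding real orthonormal basis of $L^2_\rho$. For $y\in L^2$ and $p\in V'$ put
\[
\omega_n=\max(1,\la_n)^{1/2},\qquad y_n=\int_0^l\rho y\Phi_n\,dx,\qquad p_n=\langle p,\Phi_n\rangle.
\]

\begin{Cor}\label{iso}
The map $(y,p)\mapsto(y_n,\omega_n^{-1}p_n)_n$ is an isomorphism of $L^2\times V'$ onto $\ell^2\times\ell^2$. The map $(y,p)\mapsto(\omega_n^{1/2}y_n,\omega_n^{-1/2}p_n)_n$ is an isomorphism of $X$ onto $\ell^2\times\ell^2$.
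\end{Cor}

\begin{proof}
By \eqref{coer}, the map $y\mapsto(y_n)$ identifies $L^2$ with $\ell^2$, and $V$ with the space of sequences such that $(\omega_ny_n)\in\ell^2$. The space $V$ is the domain of the Dirichlet Laplacian, and $H^1_0$ is the domain of its square root. Hence $[V,L^2]_{1/2}=H^1_0$, and by interpolation $H^1_0$ corresponds to $(\omega_n^{1/2}y_n)\in\ell^2$. The assertions on $p$ follow by duality.
\end{proof}

Let $u\in L^1(0,T)$, and add a source $F\in L^1(0,T;H^{-1})$ to the right-hand side of the equation in \eqref{L}. Testing against $\Phi_n$, with $p=\partial_t(\rho y)$, leads to
\begin{equation}\label{modes}
\dot y_n=p_n,\qquad\dot p_n=-\la_ny_n+\Phi_n'(l)u+\langle F,\Phi_n\rangle,\qquad n\geq1.
\end{equation}
A \emph{solution} is a pair $Y=(y,p)\in C([0,T];L^2\times V')$ which satisfies \eqref{modes} and $Y(0)=Y^0:=(y^0,p^0)$. This is the usual solution by transposition. A solution of \eqref{NL} is a pair in $C([0,T];X)$ which is a solution in this sense with $F=-(y^2)_{xx}$.

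\begin{Prop}\label{wp}
For $u=0$ and $F=0$, the equations \eqref{modes} define a strongly continuous group $S(t)$ on $L^2\times V'$ and on $X$. For $u$ and $F$ as above and $Y^0\in L^2\times V'$ there is exactly one solution, namely
\begin{equation}\label{duh}
Y(t)=S(t)Y^0+\int_0^tS(t-\tau)\big(0,u(\tau)\mathfrak b+F(\tau)\big)\,d\tau,
\end{equation}
where $\mathfrak b\in V'$ is the functional $v\mapsto v'(l)$.
\end{Prop}

\begin{proof}
In both coordinate systems of Corollary \ref{iso}, the free evolution of the $n$th mode is a rotation as soon as $\la_n\geq1$. This gives the group. Formula \eqref{duh} is the variation of constants formula for each mode.
\end{proof}

\section{Spectral Analysis}

We now study the eigenvalue problem
\begin{equation}\label{ev}
(\si\phi'')''-(q\phi')'=\la\rho\phi,\qquad\phi=\si\phi''=0\ \text{ at }x=0\text{ and }x=l.
\end{equation}
The spectral condition mentioned in the introduction is
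\begin{equation}\label{U}
\phi'(l)\neq0\quad\text{for every eigenfunction $\phi$ of \eqref{ev}.}
\end{equation}
It implies that all eigenvalues are simple, since an eigenspace of dimension at least two contains a nonzero element with $\phi'(l)=0$. The first result extends the nonvanishing statement of \cite[Theorem 3.1]{BB}.

\begin{Theo}\label{simple}
Assume \eqref{H0} and
\begin{equation}\label{Q}
\int_0^l(\si v'^2+qv^2)\,dx\geq0\qquad\text{for all }v\in H^1(0,l)\text{ with }v(l)=0.
\end{equation}
Then \eqref{U} holds. In particular it holds if $q\geq0$, or more generally if $lM\|\min(q,0)\|_1\leq1$.
\end{Theo}

\begin{proof}
Suppose that $\phi$ is an eigenfunction and that $v=\phi'$ vanishes at $l$. Then $\la\int\rho\phi^2=\mathfrak a(\phi,\phi)\geq0$ by \eqref{Q}. Uniqueness for the Cauchy problem gives $\T\phi(l)\neq0$, and we normalize $\T\phi(l)=1$. Since $v(x)=O(l-x)$,
\[
(\si v')(x)=-\int_x^l(\T\phi+qv)=-(l-x)(1+o(1))\qquad\text{as }x\to l.
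\]
So $v>0$ just to the left of $l$. By Rolle's theorem there is $x_0\in(0,l)$ with $v(x_0)=0$ and $v>0$ on $(x_0,l)$. On this interval $\phi<0$, and hence $\T\phi(x)=1-\la\int_x^l\rho\phi\geq1$. Therefore
\[
\int_{x_0}^l(\si v'^2+qv^2)\,dx=-\int_{x_0}^lv\,\T\phi\,dx<0.
\]
This contradicts \eqref{Q} for the function $v\mathbf 1_{(x_0,l)}$. The last assertion follows from $\|v\|_\infty^2\leq lM\int\si v'^2$.
\end{proof}

\begin{Rem}
Some restriction on $q$ is needed for \eqref{U}. If $\rho=\si=1$, $l=\pi$ and $q=-5$, then $2\sin x+\sin2x$ is an eigenfunction with zero derivative at $\pi$. Such critical constants were studied for the biharmonic Schr\"odinger equation in \cite{AB}.
\end{Rem}

The second result concerns high frequencies and needs no sign condition on $q$. When $\la_n>0$ we write $\mu_n=\la_n^{1/4}$.

\begin{Theo}\label{spec}
Assume \eqref{H0}--\eqref{H2}. There are positive constants $\mu_*,c,C$, depending only on $l,M,K$ and $\|q\|_1$, such that whenever $\la_n\geq\mu_*^4$,
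\begin{gather}
c\mu_n\leq|\Phi_n'(l)|\leq C\mu_n,\qquad\|\Phi_n\|_\infty+\mu_n^{-2}\|\si\Phi_n''\|_\infty\leq C,\label{trace}\\
\mu_{n+1}-\mu_n\geq c.\label{gap}
\end{gather}
\end{Theo}

We shall derive it from an estimate for first order systems. Let
\[
B(x)=\begin{pmatrix}0&1&0&0\\0&0&1/\si(x)&0\\0&0&0&1\\\rho(x)&0&0&0\end{pmatrix},\qquad
[U,\tilde U]=U_1\tilde U_4-U_2\tilde U_3+U_3\tilde U_2-U_4\tilde U_1.
\]
A direct computation gives the Lagrange identity
\begin{equation}\label{lag}
[BU,\tilde U]+[U,B\tilde U]=0.
\end{equation}
For a real vector, $|\cdot|$ denotes the sum of the absolute values of its components. The next lemma is a quantitative form of \cite[Lemma 2.1]{LN}.

\begin{Lem}\label{pos}
Assume \eqref{H0} and $l\geq2$, and put $c_0=e^{-M}/(6M^3)$. Let $P$ and $N$ solve $U'=BU$ with $P(0)=(0,1,0,1)$ and $N(l)=(0,-1,0,-1)$. Then:
\begin{enumerate}
\item[(i)] $|P(t)|\leq e^{-(x-t)/M}|P(x)|$ and $|N(x)|\leq e^{-(x-t)/M}|N(t)|$ for $0\leq t\leq x\leq l$;
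\item[(ii)] $P_1,P_3\geq0$ and $P_2,P_4\geq c_0|P|$ on $[0,l]$, and $P_1\geq c_0|P|$ on $[1,l]$;
\item[(iii)] $N_1,N_3\geq0$ and $-N_2,-N_4\geq c_0|N|$ on $[0,l]$, and $N_1\geq c_0|N|$ on $[0,l-1]$.
\end{enumerate}
\end{Lem}

\begin{proof}
The entries of $B$ are nonnegative. By Picard iteration, the components of $P$ are nonnegative and nondecreasing. Adding the four equations gives $M^{-1}|P|\leq|P|'\leq M|P|$, which proves (i) for $P$.

On $[0,1]$ we have $P_2,P_4\geq1\geq\frac12e^{-M}|P|$. Now let $x\geq1$, and let $B_0$ be the matrix $B$ for $\rho=\si=1$. Entrywise, $B\geq B_0/M$, so that $P(x)\geq e^{B_0/M}P(x-1)$. All entries of $e^{B_0/M}$ are at least $1/(6M^3)$. Hence $P_i(x)\geq|P(x-1)|/(6M^3)\geq c_0|P(x)|$ for every $i$, which proves (ii).

Finally, $(N_1,-N_2,N_3,-N_4)(l-x)$ is the solution $P$ for the reflected coefficients. This gives the statements on $N$.
\end{proof}

\begin{Prop}\label{key}
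Assume \eqref{H0}--\eqref{H2}. Let $\mu\geq2/l$ and $F\in L^1(0,l;\R^4)$, and let $U$ be an absolutely continuous solution of
\[
U'=\mu BU+F,\qquad U_1=U_3=0\ \text{ at }x=0\text{ and }x=l.
\]
Then for every $x_0\in[l/2,l]$,
\begin{equation}\label{apriori}
\|U\|_\infty\leq C_0\big(|U_1(x_0)|+|U_2(x_0)|+|U_3(x_0)|+\|F\|_1\big),
\end{equation}
where $C_0$ depends only on $M$ and $K$.
\end{Prop}

\begin{proof}
The dilation $x\mapsto\mu x$ changes neither $M$, nor $K$, nor the $L^1$ norm of the source. So we may assume $\mu=1$ and $l\geq2$. All constants in this proof, including those in the symbols $O(\cdot)$, depend only on $M$ and $K$. In particular they do not depend on $l$.

\medskip\noindent\emph{Step 1: regularization.} Extend $r$ and $\si$ by $1$ outside $(0,l)$. Since they are bounded, \eqref{H1} and \eqref{H2} hold for $|h|\leq1$ with integrals over $\R$ and right-hand side $C|h|$. Fix an even function $0\leq\chi\in C_c^\infty(-1,1)$ of integral one, and put $\bar r=\chi*r$ and $\bar\si=\chi*\si$. Writing $\Delta_h^2r=r(\cdot+h)-2r+r(\cdot-h)$, we have
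\begin{align*}
\bar r-r&=\frac12\int\chi(h)\Delta_h^2r\,dh,&\bar r''&=\frac12\int\chi''(h)\Delta_h^2r\,dh,\\
\bar\si-\si&=\int\chi(h)\big(\si(\cdot-h)-\si\big)\,dh,&\bar\si'&=\int\chi'(h)\big(\si(\cdot-h)-\si\big)\,dh.
\end{align*}
The functions in the first line are therefore bounded in $L^1(\R)$, and those in the second line in $L^2(\R)$. Moreover $\|\bar r-r\|_2^2\leq C\|\bar r-r\|_1$, and $\|\bar r'\|_2^2=-\int\bar r\bar r''\leq C$. Consequently the functions
\[
\ep=|r-\bar r|+|\bar r'|+|\si-\bar\si|+|\bar\si'|,\qquad\vartheta=|r-\bar r|+|\bar r''|+\ep^2
\]
satisfy
\begin{equation}\label{eps}
\|\ep\|_\infty+\|\ep\|_2+\|\vartheta\|_1\leq C.
\end{equation}
Define
\[
\kappa=\bar r^{1/4},\quad\gamma=\frac{\kappa'}{2\kappa},\quad g=\frac{\kappa'}{\kappa}+\frac{\bar\si'}{2\bar\si},\quad\alpha=\frac{r\si}{\bar r\bar\si}-1,\quad\beta=\frac{\bar\si}{\si}-1.
\]
Since $(1+\alpha)(1+\beta)=r/\bar r$, we have $\alpha+\beta=(r-\bar r)/\bar r-\alpha\beta$. Hence
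\begin{equation}\label{sizes}
|\alpha|+|\beta|+|\gamma|+|g|\leq C\ep,\qquad|\alpha+\beta|+|(\gamma/\kappa)'|+\gamma^2\leq C\vartheta.
\end{equation}

\medskip\noindent\emph{Step 2: oscillating and exponential components.} Put
\[
W_1=(\kappa^3\bar\si)^{1/2}U_1,\quad W_2=(\kappa\bar\si)^{1/2}U_2,\quad W_3=(\kappa\bar\si)^{-1/2}U_3,\quad W_4=(\kappa^3\bar\si)^{-1/2}U_4.
\]
Up to terms $O(|F|)$, the system becomes
\begin{align*}
W_1'&=\kappa W_2+(g+\gamma)W_1,&W_2'&=\kappa(1+\beta)W_3+(g-\gamma)W_2,\\
W_3'&=\kappa W_4-(g-\gamma)W_3,&W_4'&=\kappa(1+\alpha)W_1-(g+\gamma)W_4.
\end{align*}
Introduce the vectors
\[
z=\tfrac12(W_1-W_3,\,W_2-W_4),\qquad w=\tfrac12(W_1+W_3,\,W_2+W_4).
\]
Then $|U|$ is comparable with $|z|+|w|$, and
\begin{equation}\label{zeq}
\begin{aligned}
z_1'&=\kappa z_2+\gamma z_1+gw_1+O(|F|),\\
z_2'&=-\kappa z_1-\gamma z_2-\tfrac\kappa2(\alpha+\beta)z_1+\tfrac\kappa2(\beta-\alpha)w_1+gw_2+O(|F|).
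\end{aligned}
\end{equation}
If $(\tilde z,\tilde w)$ are the components of a second vector $\tilde U$, then
\begin{equation}\label{br}
[U,\tilde U]=[W,\tilde W]=2\det(w,\tilde w)-2\det(z,\tilde z).
\end{equation}

Let $(z^P,w^P)$ and $(z^N,w^N)$ be the components of the solutions $P$ and $N$ of Lemma \ref{pos}. By \eqref{sizes} and \eqref{zeq} with $F=0$, the complex function $Z=z_1^P+iz_2^P$ satisfies $|Z'+i\kappa Z|\leq C\ep|P|$. Since $\kappa$ is real, $|Z(x)|\leq|Z(0)|+C\int_0^x\ep|P|$. Lemma \ref{pos}(i) then gives
\[
\frac{|z^P(x)|}{|P(x)|}\leq Ce^{-x/M}+C\int_0^xe^{-(x-t)/M}\ep(t)\,dt.
\]
The same argument, started at $x=l$, applies to $N$. By \eqref{eps} and Young's convolution inequality,
\begin{equation}\label{eta}
\eta:=\frac{|z^P|}{|P|}+\frac{|z^N|}{|N|}\qquad\text{satisfies}\qquad\|\eta\|_\infty+\|\eta\|_2\leq C.
\end{equation}

\medskip\noindent\emph{Step 3: estimate of $w$.} The boundary conditions give $[U,P](0)=[U,N](l)=0$. By \eqref{lag}, $[U,P]'=[F,P]$ and $[U,N]'=[F,N]$. Integrating and using Lemma \ref{pos}(i), we find
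\begin{equation}\label{G}
\frac{|[U,P](x)|}{|P(x)|}+\frac{|[U,N](x)|}{|N(x)|}\leq G(x):=\int_0^le^{-|x-t|/M}|F(t)|\,dt,
\end{equation}
and $\|G\|_\infty+\|G\|_2\leq C\|F\|_1$. With \eqref{br} this yields
\[
\frac{|\det(w,w^P)|}{|P|}+\frac{|\det(w,w^N)|}{|N|}\leq\eta|z|+G.
\]
By Lemma \ref{pos}(ii) and (iii), both terms in
\[
\det(w^N,w^P)=w_1^Nw_2^P+(-w_2^N)w_1^P
\]
are nonnegative. The first is at least $c|P||N|$ on $[0,l-1]$, and the second is at least $c|P||N|$ on $[1,l]$. These two intervals cover $[0,l]$. From Cramer's formula
\[
w=\frac{\det(w,w^P)\,w^N-\det(w,w^N)\,w^P}{\det(w^N,w^P)}
\]
we conclude that
\begin{equation}\label{w}
|w|\leq C(\eta|z|+G)\qquad\text{on }[0,l].
\end{equation}

\medskip\noindent\emph{Step 4: estimate of $z$.} Put $\hat z_2=z_2+\gamma z_1/\kappa$ and $\zeta=z_1+i\hat z_2$. Then $|\zeta|$ is comparable with $|z|$. From \eqref{zeq},
\begin{align*}
z_1'&=\kappa\hat z_2+O(\ep|w|+|F|),\\
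\hat z_2'&=-\kappa z_1+\Big(\Big(\frac\gamma\kappa\Big)'+\frac{\gamma^2}\kappa-\frac\kappa2(\alpha+\beta)\Big)z_1+O(\ep|w|+|F|).
\end{align*}
Using \eqref{sizes} and \eqref{w}, we obtain
\[
|\zeta'+i\kappa\zeta|\leq C(\vartheta+\ep\eta)|\zeta|+C(\ep G+|F|).
\]
By \eqref{eps}, \eqref{eta} and the Cauchy--Schwarz inequality, $\|\vartheta+\ep\eta\|_1\leq C$ and $\|\ep G\|_1\leq C\|F\|_1$. Apply Gronwall's lemma to $\zeta\exp(i\int_0^x\kappa)$ on each side of $x_0$. It gives $\|\zeta\|_\infty\leq C(|\zeta(x_0)|+\|F\|_1)$. Using \eqref{w} once more,
\[
\|U\|_\infty\leq C(|U(x_0)|+\|F\|_1).
\]
Finally $x_0\geq1$, so $P_1(x_0)\geq c_0|P(x_0)|$. By \eqref{G} and the definition of the bracket,
\[
c_0|U_4(x_0)|\leq|U_1(x_0)|+|U_2(x_0)|+|U_3(x_0)|+\|F\|_1.
\]
This proves \eqref{apriori}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
Let $\mu_*=\max(1,2/l,2C_0\|q\|_1)$ and $e_3=(0,0,1,0)$. For $\mu\geq\mu_*$ consider
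\begin{equation}\label{sysq}
U'=\mu BU+\mu^{-1}qU_2e_3+F,\qquad U_1=U_3=0\ \text{ at }x=0\text{ and }x=l.
\end{equation}
The term containing $q$ has $L^1$ norm at most $\|U\|_\infty/(2C_0)$. So the solutions of \eqref{sysq} satisfy \eqref{apriori} with $2C_0$ in place of $C_0$.

Let $\mu=\mu_n\geq\mu_*$. The vector
\[
U=(\Phi_n,\ \mu^{-1}\Phi_n',\ \mu^{-2}\si\Phi_n'',\ \mu^{-3}\T\Phi_n)
\]
solves \eqref{sysq} with $F=0$. By \eqref{coer}, $\|\Phi_n''\|_2\leq C\mu^2$, and hence $\|\Phi_n'\|_2\leq C\mu$. Thus $U_1,U_2,U_3$ are bounded in $L^2$. Averaging \eqref{apriori} over $x_0\in[l/2,l]$ gives $\|U\|_\infty\leq C$, which contains the upper bounds in \eqref{trace}. The choice $x_0=l$ gives the lower bound:
\[
(Ml)^{-1/2}\leq\|\Phi_n\|_\infty\leq2C_0\mu^{-1}|\Phi_n'(l)|.
\]

Let $\tilde U$ be the analogous vector for $\Phi_{n+1}$ and $\tilde\mu=\mu_{n+1}$. Put $\tau=\tilde U_2(l)/U_2(l)$. Then $D=\tilde U-\tau U$ solves \eqref{sysq} with
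\[
F=(\tilde\mu-\mu)B\tilde U+(\tilde\mu^{-1}-\mu^{-1})q\tilde U_2e_3,\qquad\|F\|_1\leq C(\tilde\mu-\mu).
\]
Since $D_1(l)=D_2(l)=D_3(l)=0$, we get $\|D\|_\infty\leq C(\tilde\mu-\mu)$. On the other hand, $\int\rho D_1^2=1+\tau^2\geq1$ by orthonormality. This proves \eqref{gap}.
\end{proof}

\section{Exact Controllability for the Linear Problem}

We begin with the observability inequality. The symbol $\asymp$ means that each side is bounded by a constant multiple of the other. Constants may now depend on $T$ and on the coefficients.

\begin{Prop}\label{obs}
Assume \eqref{H0}--\eqref{H2} and \eqref{U}, and let $T>0$. The solutions of \eqref{L} with $u=0$ satisfy
\[
\int_0^T|y_x(t,l)|^2dt\asymp\|(y^0,p^0)\|_X^2,
\]
where the trace is defined by density from data with finitely many nonzero modes.
\end{Prop}

We use Ingham's theorem \cite{In}: if real numbers $\tau_j$ satisfy $\inf_{j\neq k}|\tau_j-\tau_k|>2\pi/T$, then $\int_0^T|\sum a_je^{i\tau_jt}|^2dt\asymp\sum|a_j|^2$. Haraux \cite{Ha} showed that finitely many exponents can be added. Since some $\la_n$ may be negative or zero, we prove the variant that we need.

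Let $c_n$ and $s_n$ be the solutions of $\ddot e+\la_ne=0$ with Cauchy data $(1,0)$ and $(0,\omega_n)$ at $t=0$. If $\la_n\geq1$, they are $\cos\omega_nt$ and $\sin\omega_nt$.

\begin{Lem}\label{riesz}
Assume \eqref{H0}--\eqref{H2} and let $T>0$. The operator
\[
\mathcal J:\ell^2\times\ell^2\to L^2(0,T),\qquad\mathcal J(a,b)=\sum_{n\geq1}(a_ns_n+b_nc_n),
\]
is bounded. If all eigenvalues are simple, it is also bounded below.
\end{Lem}

\begin{proof}
By \eqref{gap}, $\omega_{n+1}-\omega_n\geq2c\mu_n$ for large $n$, and this tends to infinity. Choose $n_0$ such that $\la_n\geq1$ for $n>n_0$ and the numbers $\pm\omega_n$, $n>n_0$, are at least $5\pi/T$ apart. Ingham's theorem applies to them on $(0,T)$ and on $(0,T/2)$. So $\mathcal J$ is bounded, and it is bounded below on a closed subspace of finite codimension. Its range is therefore closed, and it suffices to prove that it is injective.

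Suppose that $\mathcal J(a,b)=0$, and write this relation as
\[
e(t)+\sum_{n>n_0}\sum_\pm a_n^\pm e^{\pm i\omega_nt}=0,\qquad e=\sum_{k\leq n_0}(a_ks_k+b_kc_k).
\]
The formally symmetric operator $\Pi=\prod_{k\leq n_0}(\partial_t^2+\la_k)$ annihilates $e$. Let $\chi\in C_c^\infty(0,T/2)$ and $t\in(0,T/2)$. Integrating the relation against $(\Pi\chi)(\cdot-t)$ gives
\[
\sum_{n>n_0}\sum_\pm a_n^\pm\prod_{k\leq n_0}(\la_k-\la_n)\Big(\int\chi(\tau)e^{\pm i\omega_n\tau}d\tau\Big)e^{\pm i\omega_nt}=0.
\]
The coefficients of this series are square summable, so they vanish by Ingham's theorem. Since $\chi$ is arbitrary and the eigenvalues are distinct, $a_n^\pm=0$ for all $n>n_0$. Hence $e=0$. The functions $s_k,c_k$, $k\leq n_0$, are linearly independent, because the pairs span eigenspaces of $\partial_t^2$ with distinct eigenvalues. Thus $a=b=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{obs}]
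Put $\beta_n=\omega_n^{-1/2}\Phi_n'(l)$. By \eqref{trace} this sequence is bounded, and by \eqref{trace} and \eqref{U} we have $\inf_n|\beta_n|>0$. Solving \eqref{modes} gives
\[
y_x(t,l)=\sum_n\beta_n\big(\omega_n^{1/2}y_n^0\,c_n(t)+\omega_n^{-1/2}p_n^0\,s_n(t)\big).
\]
The result follows from Lemma \ref{riesz} and Corollary \ref{iso}.
\end{proof}

Next we check that controlled solutions stay in $X$.

\begin{Prop}\label{adm}
Assume \eqref{H0}--\eqref{H2}. If $Y^0\in X$, $u\in L^2(0,T)$ and $F\in L^1(0,T;H^{-1})$, then the solution \eqref{duh} belongs to $C([0,T];X)$, and
\[
\sup_{[0,T]}\|Y(t)\|_X\leq C\big(\|Y^0\|_X+\|u\|_{L^2(0,T)}+\|F\|_{L^1(0,T;H^{-1})}\big).
\]
\end{Prop}

\begin{proof}
By Proposition \ref{wp} we may take $Y^0=0$ and $F=0$. Put $u^t(\tau)=u(t-\tau)\mathbf 1_{(0,t)}(\tau)$. Then \eqref{modes} gives
\begin{equation}\label{input}
\big(\omega_n^{1/2}y_n(t),\,\omega_n^{-1/2}p_n(t)\big)=\beta_n\int_0^Tu^t\,(s_n,c_n)\,d\tau=\beta_n(\mathcal J^*u^t)_n.
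\end{equation}
The sequence $(\beta_n)$ and the operator $\mathcal J^*$ are bounded, and $t\mapsto u^t$ is continuous with values in $L^2(0,T)$. We conclude by Corollary \ref{iso}.
\end{proof}

We say that \eqref{L} is \emph{exactly controllable in time $T$} if for all $Y^0,Y^T\in X$ there is $u\in L^2(0,T)$ such that $Y(T)=Y^T$.

\begin{Theo}\label{main}
Assume \eqref{H0}--\eqref{H2}. If \eqref{U} holds, and in particular if $q\geq0$, then \eqref{L} is exactly controllable in every time $T>0$. The control can be chosen as a bounded linear function of $(Y^0,Y^T)\in X\times X$. If \eqref{U} fails, then \eqref{L} is not exactly controllable in any time.
\end{Theo}

\begin{proof}
Assume \eqref{U}. By Lemma \ref{riesz}, $\mathcal J^*$ is onto, and we know that $\inf|\beta_n|>0$. So by \eqref{input} the bounded map $u\mapsto Y(T)$, for $Y^0=0$, sends $L^2(0,T)$ onto $X$. It has a bounded linear right inverse
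\begin{equation}\label{Gamma}
\Gamma:X\to L^2(0,T),
\end{equation}
and $u=\Gamma(Y^T-S(T)Y^0)$ is the required control. The case $q\geq0$ is covered by Theorem \ref{simple}.

If \eqref{U} fails, we can choose the basis so that $\Phi_n'(l)=0$ for some $n$. By \eqref{modes}, the control then has no effect on $(y_n,p_n)$.
\end{proof}

\section{Controllability for the Nonlinear Problem}

Write $X_0=L^2(0,l)\times H^{-2}(0,l)$.

\begin{Theo}\label{nonlin}
Assume \eqref{H0}--\eqref{H2} and \eqref{U}. For all $T,R>0$ there is $\delta>0$ with the following property. If $Y^0,Y^T\in X$ satisfy
\[
\|Y^0\|_X+\|Y^T\|_X\leq R,\qquad\|Y^0\|_{X_0}+\|Y^T\|_{X_0}\leq\delta,
\]
then there is $u\in L^2(0,T)$ for which \eqref{NL} has a unique solution $Y=(y,\rho y_t)\in C([0,T];X)$, and $Y(T)=Y^T$. In particular, \eqref{NL} is locally exactly controllable near zero in $X$ in every time $T>0$.
\end{Theo}

The fixed point scheme is that of \cite{R,C,BB}. The idea of requiring smallness only at low frequencies appears in the work of Dehman and Lebeau \cite{DL} on semilinear waves.

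Let $E=C([0,T];H^1_0)$, with the norm $\|y\|_E=\sup_t\|y_x(t)\|_2$. In this section $\|\cdot\|_\infty$ is the uniform norm on $[0,T]\times[0,l]$. Given $Y^0,Y^T\in X$ and $g\in L^2(0,T;H^1_0)$, take
\[
F=-g_{xx},\qquad u=\Gamma\Big(Y^T-S(T)Y^0-\int_0^TS(T-\tau)(0,F(\tau))\,d\tau\Big),
\]
with $\Gamma$ as in \eqref{Gamma}. The corresponding solution \eqref{duh} joins $Y^0$ to $Y^T$. We denote its first component by $\Psi(Y^0,Y^T,g)$. The map $\Psi$ is linear.

\begin{Prop}\label{psi}
Under the assumptions of Theorem \ref{nonlin}, there is $C_1\geq1$, and for each $\ep>0$ there is $C_\ep>0$, such that for $g\in E$ the function $y=\Psi(Y^0,Y^T,g)$ satisfies
\begin{align}
\|y\|_E&\leq C_1\big(\|Y^0\|_X+\|Y^T\|_X+\|g\|_E\big),\label{p1}\\
\|y\|_\infty&\leq\ep\big(\|Y^0\|_X+\|Y^T\|_X+\|g\|_E\big)+C_\ep\big(\|Y^0\|_{X_0}+\|Y^T\|_{X_0}+\|g\|_\infty\big).\label{p2}
\end{align}
\end{Prop}

\begin{proof}
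By Proposition \ref{adm}, the map $(Y^0,Y^T,g)\mapsto(y,p)$ is bounded from the Hilbert space $\mathcal H=X\times X\times L^2(0,T;H^1_0)$ to $C([0,T];X)$. This gives \eqref{p1}. For data in the unit ball of $\mathcal H$,
\[
\int_0^l\rho|y(t)-y(t')|^2dx=\int_{t'}^t\langle p(\tau),y(t)-y(t')\rangle\,d\tau\leq C|t-t'|.
\]
Since $\sup|v|^2\leq2\|v\|_2\|v'\|_2$ for $v\in H^1_0$, these functions $y$ are equicontinuous in $t$. They are bounded and equicontinuous in $x$ by the bound in $E$. So $\Psi$ is compact from $\mathcal H$ to $C([0,T]\times[0,l])$.

Suppose that \eqref{p2} fails for some $\ep$. Then there is a sequence of data for which the first bracket in \eqref{p2} equals $1$, the second tends to $0$, and $\|y\|_\infty\geq\ep$. This sequence tends weakly to zero in $\mathcal H$, which contradicts the compactness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonlin}]
Put $y^L=\Psi(Y^0,Y^T,0)$ and $\mathcal Kg=\Psi(0,0,g)$. A fixed point in $E$ of the map
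\[
\mathfrak F(y)=y^L+\mathcal K(y^2)
\]
yields a control in $L^2(0,T)$ and a solution of \eqref{NL} joining $Y^0$ to $Y^T$. Set
\[
R_1=C_1R,\qquad\ep=\frac1{32C_1R_1},\qquad\eta=\frac1{8\max(C_1,C_\ep)}.
\]
By \eqref{p1}, $\|y^L\|_E\leq R_1$. By \eqref{p2} with $\eta/(4R)$ in place of $\ep$, we can choose $\delta$ so that $\|y^L\|_\infty\leq\eta/2$. Consider the closed set
\[
\mathcal S=\{y\in E:\ \|y\|_E\leq2R_1,\ \|y\|_\infty\leq\eta\}.
\]
For $y\in\mathcal S$ we have $\|y^2\|_E\leq4\eta R_1$ and $\|y^2\|_\infty\leq\eta^2$. Hence
\[
\|\mathcal K(y^2)\|_E\leq4C_1\eta R_1\leq\frac{R_1}2,\qquad\|\mathcal K(y^2)\|_\infty\leq4\ep\eta R_1+C_\ep\eta^2\leq\frac\eta4,
\]
and $\mathfrak F$ maps $\mathcal S$ into itself.

Equip $E$ with the equivalent norm $\|y\|_*=\|y\|_\infty+\ep\|y\|_E$. Let $y,\tilde y\in\mathcal S$, $d=y-\tilde y$ and $g=y^2-\tilde y^2$. Then $\|g\|_E\leq4R_1\|d\|_\infty+2\eta\|d\|_E$ and $\|g\|_\infty\leq2\eta\|d\|_\infty$. By Proposition \ref{psi},
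\begin{align*}
\|\mathcal Kg\|_*&\leq2C_1\ep\|g\|_E+C_\ep\|g\|_\infty\\
&\leq(8C_1\ep R_1+2\eta C_\ep)\|d\|_\infty+4C_1\eta\,\ep\|d\|_E\leq\tfrac12\|d\|_*.
\end{align*}
So $\mathfrak F$ is a contraction of $\mathcal S$, and it has a fixed point.

The map $y\mapsto(y^2)_{xx}$ is Lipschitz from bounded subsets of $H^1_0$ to $H^{-1}$. Uniqueness of the solution for a given control therefore follows from \eqref{duh} and Gronwall's lemma.
\end{proof}

\section{Optimality of the Regularity Assumptions}

In this section $q=0$, so all eigenvalues are positive and \eqref{U} holds. Fix $\nu\in\{1,\frac12\}$. To a continuous function $f$ we associate the coefficients
\[
(\rho_f,\si_f)=(e^f,1)\quad\text{if }\nu=1,\qquad(\rho_f,\si_f)=(e^f,e^f)\quad\text{if }\nu=\tfrac12.
\]
Solutions of \eqref{L} are those of Proposition \ref{wp}, which requires only \eqref{H0}.

\begin{Theo}\label{sharp}
Let $m:(0,l]\to(0,\infty)$ be nondecreasing, with $m(h)/h^\nu\to\infty$ as $h\to0$. There exist $f\in C([0,l])$ with
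\[
\|f\|_\infty\leq1,\qquad|f(x)-f(x')|\leq m(|x-x'|)\quad(x\neq x'),
\]
and $y^0\in H^1_0(0,l)$ with the following property. For the coefficients $(\rho_f,\si_f)$ and $q=0$, there are no $T>0$ and $u\in L^1(0,T)$ which steer the solution of \eqref{L} from $(y^0,0)$ to $(0,0)$.
\end{Theo}

For $\nu=1$, condition \eqref{H2} is trivially satisfied, and the integral in \eqref{H1} is at most $2el\,m(h)$. For $\nu=\frac12$, condition \eqref{H1} is trivially satisfied, and the integral in \eqref{H2} is at most $e^2l\,m(h)^2$. This gives the optimality statement of the introduction.

As in the counterexamples for the string in \cite{CZ,FZ}, we let the coefficient oscillate in resonance with one eigenfunction. The building block is the following lemma. When $\rho=\si$, it produces a damping which is quadratic in the size of the perturbation.

\begin{Lem}\label{cell}
For every sufficiently small $\delta>0$ there exist $f_\delta\in C_c^\infty(0,1)$, a number $\theta\in(0,e^{-\delta/2}]$ and a smooth solution $\phi_\delta$ of $(\si_{f_\delta}\phi'')''=\rho_{f_\delta}\phi$ on $\R$ such that
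\[
\|f_\delta\|_{C^1}\leq C\delta^\nu,\qquad\phi_\delta(s)=\sin s\ \ (s\leq0),\qquad\phi_\delta(s)=\theta\sin(s+\delta)\ \ (s\geq1).
\]
The constant $C$ does not depend on $\delta$.
\end{Lem}

\begin{proof}
\emph{The case $\nu=1$.} Take a smooth function $\chi$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$. Put $\phi_\delta=e^{-\delta\chi}\sin(s+\delta\chi)$ and $\theta=e^{-\delta}$. On $[\frac12,1]$ the sine is positive, and $\phi_\delta=\sin s+O(\delta)$ in $C^5$. We may therefore take $f_\delta=\log(\phi_\delta''''/\phi_\delta)$ on this interval and $f_\delta=0$ elsewhere.

\emph{The case $\nu=\frac12$.} Fix a nonzero $\chi\in C_c^\infty(\frac12,1)$. For $\ep\geq0$ define functions $v$ and $W$ of $(s,\Theta)\in[\frac12,1]\times(0,\pi)$ by
\[
\sinh v=-\ep(\chi''+2\chi'\cot\Theta),\qquad W=\ep^2\chi'^2+\cosh v-1.
\]
For $\Theta\in[\frac12,\frac{11}{10}]$ we have $\ep^2\chi'^2\leq W\leq C\ep^2$ and $\cot\Theta\geq\frac12$. Hence, for small $\ep$, the solution of
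\[
\Theta'=1+W\sin^2\Theta,\qquad R'=-RW\sin\Theta\cos\Theta,\qquad\Theta(\tfrac12)=\tfrac12,\quad R(\tfrac12)=1,
\]
exists on $[\frac12,1]$, and $\Theta$ stays in $[\frac12,\frac{11}{10}]$. From now on $v$ and $W$ are evaluated along this solution. The number
\[
\delta=\Theta(1)-1=\int_{1/2}^1W\sin^2\Theta\,ds
\]
depends continuously on $\ep$ and lies between $c\ep^2$ and $C\ep^2$. So it takes every small positive value. Also $\theta:=R(1)\leq e^{-\delta/2}$, because $\cot\Theta\geq\frac12$.

The function $H=R\sin\Theta$ satisfies $H'=R\cos\Theta$ and $H''=-(1+W)H$. Consequently, for $\phi_\pm=He^{\pm\ep\chi}$,
\[
\frac{\phi_\pm''}{\phi_\pm}=-1-W+\ep^2\chi'^2\pm\ep(\chi''+2\chi'\cot\Theta)=-\cosh v\mp\sinh v=-e^{\pm v}.
\]
Put $f_\delta=-v-2\ep\chi$. This function belongs to $C_c^\infty(\frac12,1)$, and $\|f_\delta\|_{C^1}\leq C\ep\leq C\delta^{1/2}$. We have $e^{f_\delta}\phi_+''=-\phi_-$, and therefore
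\[
(e^{f_\delta}\phi_+'')''=e^{-v}\phi_-=e^{f_\delta}\phi_+.
\]
Finally, $\phi_+$ equals $\sin s$ near $s=\frac12$ and $\theta\sin(s+\delta)$ near $s=1$. Extending it by these formulas gives $\phi_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
The continuous functions on $[0,l]$ for which
\[
\|f\|_m=\|f\|_\infty+\sup_{x\neq x'}\frac{|f(x)-f(x')|}{m(|x-x'|)}
\]
is finite form a Banach space containing $C_c^\infty(0,l)$. Let $\mathcal B$ be the closure of $C_c^\infty(0,l)$ in this space. For $j\geq1$, let $\mathcal O_j$ be the set of $f\in\mathcal B$ such that the coefficients $(\rho_f,\si_f)$ give $|\Phi_n'(l)|<\mu_n/j$ for some $n$. We shall show that $\mathcal O_j$ is open and dense.

\medskip\noindent\emph{Step 1: openness.} Let $f_i\to f$ uniformly, and fix $n$. The $n$th eigenvalues converge, by the min-max principle. The corresponding normalized eigenfunctions are bounded in $V$. Each weak limit point is a normalized eigenfunction for $f$ with eigenvalue $\la_n$, so it equals $\pm\Phi_n$ by simplicity. The functional $v\mapsto v'(l)$ is weakly continuous on $V$. Hence $|\Phi_n'(l)|/\mu_n$ is a continuous function of $f$, and $\mathcal O_j$ is open.

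\medskip\noindent\emph{Step 2: a small perturbation.} Let $f\in C_c^\infty(0,l)$, and choose $a\in(0,l/3)$ with $f=0$ on $[0,3a]$. Fix an integer $J\geq1$. Below, $c$ and $C$ may depend on $f$, $a$ and $l$, and $c_J$ and $C_J$ may also depend on $J$. Let $(\mu^4,\Phi)$ be the $n$th normalized eigenpair for $f$. We let $n\to\infty$ with $J$ fixed; no constant depends on $n$.

By the boundary conditions, $\Phi=A_1\sin\mu x+A_2\sinh\mu x$ on $[0,3a]$. There $\Phi+\mu^{-2}\Phi''=2A_2\sinh\mu x$, and this is bounded by \eqref{trace}. Theorem \ref{spec} for the reflected coefficients gives $|A_1+A_2|=|\Phi'(0)|/\mu\geq c$. So, for large $n$,
\begin{equation}\label{A12}
|A_1|\geq c,\qquad|A_2|\leq Ce^{-3\mu a},\qquad|\Phi'(l)|\leq C\mu.
\end{equation}
Put
\[
N=\Big\lfloor\frac{\mu a}{4\pi}\Big\rfloor,\qquad\delta=\frac{2\pi J}N,\qquad t_i=2\pi(N+i)-i\delta,\qquad g(x)=\sum_{i=0}^{N-1}f_\delta(\mu x-t_i).
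\]
For large $n$ the intervals $[t_i,t_i+1]$, $0\leq i<N$, are disjoint and contained in $[2\pi N,4\pi N]$. So $g\in C_c^\infty(0,a)$, and $\|g\|_\infty+\mu^{-1}\|g'\|_\infty\leq C_J\mu^{-\nu}$. It follows that
\begin{equation}\label{hold}
|g(x)-g(x')|\leq C_J\min(\mu^{-\nu},|x-x'|^\nu).
\end{equation}
Since $m$ is nondecreasing,
\begin{equation}\label{small}
\|g\|_m\leq C_J\mu^{-\nu}+C_J\sup_{0<h\leq1/\mu}\frac{h^\nu}{m(h)}\longrightarrow0\qquad\text{as }n\to\infty.
\end{equation}

\medskip\noindent\emph{Step 3: an approximate eigenfunction.} Define $\psi(s)=\sin s$ for $s\leq t_0$, then $\psi(s)=\theta^i\phi_\delta(s-t_i)$ on $[t_i,t_{i+1}]$ for $0\leq i<N$, and $\psi(s)=\theta^N\sin s$ for $s\geq t_N$. The pieces match, because $t_{i+1}=t_i+2\pi-\delta$ and $t_0,t_N\in2\pi\mathbb Z$. Thus $x\mapsto\psi(\mu x)$ solves $(\si_g\phi'')''=\mu^4\rho_g\phi$. Note that $t_N\leq\mu a$ and $\theta^N\leq e^{-\pi J}$.

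Fix a smooth function $\xi$ equal to $0$ on $[0,a]$ and to $1$ on $[2a,l]$, and set
\[
\varphi(x)=\begin{cases}A_1\theta^{-N}\psi(\mu x)+A_2\,\xi(x)\sinh\mu x,&0\leq x\leq3a,\\ \Phi(x),&2a\leq x\leq l.\end{cases}
\]
The two formulas agree on $[2a,3a]$. We mark with a tilde the objects associated with $f+g$, and write $\|\cdot\|$ for the norm of $L^2_{\tilde\rho}$. Then $\varphi\in\mathcal D(\tilde\A)$. The function $(\tilde\A-\mu^4)\varphi$ consists only of the terms in which $\xi$ is differentiated, so it is supported in $[a,2a]$. From \eqref{A12}, for large $n$,
\begin{equation}\label{quasi}
\|(\tilde\A-\mu^4)\varphi\|\leq C\mu^3e^{-\mu a},\qquad|\varphi'(l)|\leq C\mu,\qquad\|\varphi\|^2\geq A_1^2\theta^{-2N}\frac{\pi N}\mu\geq ce^{2\pi J}.
\end{equation}
The last bound comes from the interval $[0,2\pi N/\mu]$, on which $\varphi=A_1\theta^{-N}\sin\mu x$.

\medskip\noindent\emph{Step 4: density.} By \eqref{hold}, the coefficients $(\tilde\rho,\tilde\si)$ satisfy \eqref{H0}--\eqref{H2} with constants independent of $n$. By \eqref{gap} there is $c_J\in(0,1)$ such that, for large $n$, at most one index $k$ satisfies $|\tilde\mu_k-\mu|<c_J$. For all other indices, again for large $n$,
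\[
|\tilde\mu_k^4-\mu^4|\geq c_J\,\mu\,\tilde\mu_k^2\geq\tilde\mu_k^2.
\]
Let $\varphi^\perp$ be the part of the expansion of $\varphi$ in the basis $(\tilde\Phi_k)$ which corresponds to these other indices. Then
\[
\int_0^l\tilde\si\,|(\varphi^\perp)''|^2dx\leq\|(\tilde\A-\mu^4)\varphi\|^2\longrightarrow0.
\]
So $\varphi^\perp\to0$ in $V$, and hence in $C^1([0,l])$. By \eqref{quasi}, for large $n$ the exceptional index $k$ exists, $\varphi-\varphi^\perp$ is a nonzero multiple of $\tilde\Phi_k$, and
\[
|\tilde\Phi_k'(l)|=\frac{|(\varphi-\varphi^\perp)'(l)|}{\|\varphi-\varphi^\perp\|}\leq Ce^{-\pi J}\tilde\mu_k.
\]
Here $C$ is independent of $J$. Choose $J$ with $Ce^{-\pi J}<1/j$. Then $f+g\in\mathcal O_j$ for all large $n$. By \eqref{small}, $\mathcal O_j$ is dense in $\mathcal B$.

\medskip\noindent\emph{Step 5: conclusion.} By Baire's theorem there is $f\in\bigcap_j\mathcal O_j$ with $\|f\|_m\leq1$. For this $f$ we have $\inf_n|\Phi_n'(l)|/\mu_n=0$, while no $\Phi_n'(l)$ vanishes. So there are indices $n_1<n_2<\cdots$ with $|\Phi_{n_j}'(l)|\leq4^{-j}\mu_{n_j}$. By Corollary \ref{iso},
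\[
y^0=\sum_{j\geq1}2^{-j}\mu_{n_j}^{-1}\Phi_{n_j}\in H^1_0(0,l).
\]
Suppose that $u\in L^1(0,T)$ steers $(y^0,0)$ to rest. By \eqref{modes}, $Z_n=\mu_n^2y_n+ip_n$ satisfies $\dot Z_n=-i\mu_n^2Z_n+i\Phi_n'(l)u$. Since $Z_n(T)=0$, we get
\[
\mu_n^2|y_n^0|\leq|\Phi_n'(l)|\,\|u\|_{L^1(0,T)}.
\]
Taking $n=n_j$ gives $\|u\|_{L^1(0,T)}\geq2^j$ for every $j$, which is impossible.
\end{proof}

\end{document}
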